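# THE PRICE OF SUBADDITIVITY IN ESTIMATING CONDITIONAL EXPECTED SHORTFALL: MINIMAX RATES FOR GAUSSIAN MARKETS WITH MANY ASSETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the conditional expected shortfall of a portfolio can be estimated when the estimates must be subadditive across all portfolios of $N$ assets. Returns are independent, centred and Gaussian given $T$ well-spread values of an $n$-dimensional state. Their covariance matrix has smoothness $\beta>2$ in the state. At an interior state, subadditivity is compatible with the usual rate $T^{-\beta/(2\beta+n)}$ if and only if $N=O(N_*)$, where $N_*=T^{2\beta/(2\beta+n)}$. For $N_*\le N\le T/\log^2T$, the minimax relative error is larger by a factor of exact order $(N/N_*)^{n(\beta-2)/(n^2+6n+4\beta)}$. For $N>T$ it jumps to the second-order kernel rate $T^{-2/(4+n)}$, whatever the smoothness. The intermediate rate is attained by a new positive semidefinite covariance estimator that is nonlinear in the squared returns.

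*Key words:* Conditional Expected Shortfall, Subadditivity, Minimax Rate, Kernel, Positive Semidefinite Estimation, Large Portfolios.

*JEL Classification:* C13, C14, C58, G32.

## 1 Introduction

Expected shortfall (ES) is preferred to Value at Risk largely because it is subadditive (Artzner, Delbaen, Eber and Heath (1999)). Limits set for separate desks then control the whole book, and capital cannot be lowered by splitting a position (Wang (2016)). Since limits and capital are computed from estimates, these benefits require the estimates to be subadditive too. Aichele, Cialenco, Jelito and Pitera (2025) stress this point and characterize the coherent functions of a sample of losses.

Scaillet (2004) introduced kernel estimation of conditional ES. The ES of a kernel-weighted empirical distribution is subadditive across portfolios when the weights are nonnegative and common to all of them. Such weights give at best the rate $T^{-2/(4+n)}$ with $n$ conditioning variables. Later work improves the boundary behaviour (Cai and Wang (2008), Kato (2012), Olma (2021)) and exploits higher smoothness (Yu, Tan, Wang and Zhou (2025)). These analyses treat one loss series at a time. They leave open whether an institution can have both the faster rates and a subadditive risk system.

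We answer this question for conditionally Gaussian returns with a nonparametric covariance function and exogenous states. The estimator may use the returns of all $N$ assets in any way. Accuracy is measured one portfolio at a time, so that $N$ would be irrelevant without the constraint. With the constraint there are three regimes.

* Up to $N_*=T^{2\beta/(2\beta+n)}$ assets, subadditivity costs nothing in rate.
* From $N_*$ to $T/\log^2T$ assets, it costs a power of $N/N_*$, which we determine exactly. Weighted sample covariance matrices pay a strictly larger power.
* With more assets than dates, no subadditive estimator improves on the second-order kernel rate.

The closest earlier results concern positive semidefinite covariance estimation. It is classical that kernels which guarantee positivity are of order at most two (see Andrews (1991) for long-run variances). Politis (2011) shows that in fixed dimension a higher-order estimate can be repaired by clipping its eigenvalues, with no loss of rate. Positive estimators of conditional covariance matrices are given by Yin, Geng, Li and Wang (2010) and Chen and Leng (2015). For large $N$, Fan, Liao and Shi (2015) study the risk of a given portfolio, and Ciliberti, Kondor and Mézard (2007) find a threshold in $N/T$ for the *optimization* of empirical ES. We know of no earlier lower bound that quantifies the cost of positivity or subadditivity as $N$ grows.

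Our estimator borrows two ideas. One is to preserve positivity by correcting bias multiplicatively (Jones, Linton and Nielsen (1995)). The other is to truncate multilinear expansions hyperbolically across scales (Robins, Li, Tchetgen and van der Vaart (2008)).

Section 2 sets out the problem. Section 3 defines the estimator and states the results, which Section 4 illustrates. Section 5 concludes. Proofs are in the appendix.

## 2 Framework

We observe states $Z_1,\dots,Z_T\in[-1,1)^n$ and return vectors $Y_1,\dots,Y_T\in\mathbb R^N$. The states are treated as fixed, and the $Y_t$ are independent $\mathcal N(0,\Sigma(Z_t))$. Random states are covered by conditioning, provided this description holds given their whole path.

The current state is $\zeta=0$. For a loss probability $p\in(0,1)$, the conditional ES of a portfolio $u\in\mathbb R^N$ is
$$m(u)=c_p\,(u'Au)^{1/2},\qquad A=\Sigma(0),\qquad c_p=\varphi(\Phi^{-1}(p))/p,$$
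where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

An estimator $\hat m(u)$ is a measurable function of $u$ and the data, possibly randomized. We call it *subadditive* if, for every sample, it is subadditive and positively homogeneous in $u$. It is then convex in $u$, and our lower bounds use only convexity. The minimax risk is
$$\mathcal R(N,T)=\inf_{\hat m\ \text{subadditive}}\ \sup_{\Sigma}\ \sup_{u\ne0}\ \Big\|\frac{\hat m(u)}{m(u)}-1\Big\|_2,$$
where $\Sigma$ ranges over the class in Assumption 2 below. Throughout, $\|\cdot\|_q$ is the $L^q$ norm, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. We put
$$r_*=T^{-\beta/(2\beta+n)},\qquad N_*=r_*^{-2},\qquad \gamma=\frac{n(\beta-2)}{n^2+6n+4\beta}.$$

## 3 Subadditive estimators of conditional ES

### 3.1 Definition

We take $\hat m(u)=c_p(u'\hat\Sigma u)^{1/2}$ with $\hat\Sigma\succeq0$. The starting point is a local sample covariance matrix $S$. When $N$ is large, $S$ is singular and leaves no room to subtract a bias estimate. A matrix of the form $(I+X)S(I+X)'$, however, is always positive semidefinite. Its drawback is a new bias caused by the noise in $X$. We raise this noise term to a level fixed in advance, so that it can be cancelled together with the smoothing bias.

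The construction is for $N_*\le N\le T/\log^2T$. It involves constants $C_0$ and $C_1$, a small dyadic number $\rho$ and an integer $J_0$, all chosen in the appendix.

**Bandwidths.** For any $N_*\le N\le T$, let $h$ and $H$ solve
$$Th^{n+4}H^{2\beta-4}=1,\qquad TH^{n+2}=Nh^2.\tag{1}$$
Solving gives
$$r:=h^2H^{\beta-2}=(Th^n)^{-1/2}=r_*(N/N_*)^\gamma.\tag{2}$$
Moreover $T^{-1/(n+4)}\le h\le T^{-1/(2\beta+n)}$, $h\le H\le h^{2/(n+2)}$ and $N^{-1/2}\le r\le T^{-2/(n+4)}$. Put
$$k=\lceil\log_2(1/h)\rceil,\quad J=\lfloor\log_2(1/H)\rfloor-J_0,\quad \eta_i=4^{i-k},\quad s_i=2^{ni}N/T,\quad\Lambda=\log^2T.$$
Thus $J\asymp\log T$ and $\Lambda s_0\le1$.

**Local averages.** Let $V_i$ be the Lebesgue average of $\Sigma$ over $B_i=[-\rho2^{-i},\rho2^{-i})^n$. The dates are split into a pilot group, a core group and groups $a=1,\dots,J+1$. The pilot, the core and group 1 have nominal size $T_1=T$. The other groups have nominal size $T_a=T/J$.

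Each group carries positive quadrature weights $\omega_t\asymp1/T_a$, constructed in the appendix. It therefore yields its own estimates
$$\hat V_i=\operatorname{vol}(B_i)^{-1}\sum_{Z_t\in B_i}\omega_tY_tY_t'.$$
Let $P$ be the pilot version of $\hat V_0$. We replace $Y_t$ by $P^{-1/2}Y_t$ and transform $\Sigma$, $A$ and $V_i$ accordingly. Let $S$ be the core version of $\hat V_k$.

**Differences across scales.** Let $d$ be the number of even integers in $[0,\beta)$. Define
$$\Pi(x)=C_*\prod_{j=0}^{d-1}(1-4^{-j}x)=\sum_j\pi_jx^j,\qquad 1/\Pi(x)=\sum_{j\ge0}\psi_jx^j,$$
and set $\psi_j=0$ for $j<0$. The $\psi_j$ increase to a limit $\psi$, with increments $O(4^{-j})$. Fix $C_*$ so large that
$$\psi\le1/4,\qquad 0\le\psi-\psi_j\le4^{-j-1}\quad(j\in\mathbb Z).\tag{3}$$
Put $F_i=\sum_{j\le\min(i,d)}\pi_j(V_{i-j}-I)$, and define $\hat F_i$ in the same way from the $\hat V_i$. Inverting the filter, and letting $i\to\infty$, gives
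$$V_i=I+\sum_{j\ge0}\psi_{i-j}F_j,\qquad A=I+\psi\sum_{j\ge0}F_j.\tag{4}$$

**Words.** A word is a finite sequence $w=(i_1,\dots,i_j)$ of nonnegative integers. Its length is $|w|=j$ and its cost is $\sum_a(i_a+1)$. Write $F_w=F_{i_1}\cdots F_{i_j}$. Let $\mathcal W$ be the set of nonempty words of cost at most $J+1$. For $w\in\mathcal W$, let $\hat F_w=\hat F_{i_1}\cdots\hat F_{i_j}$, with the factor in position $a$ computed from group $a$.

Fix $w\in\mathcal W$ of length $j$, and set
$$M_a=T_a(\rho2^{-i_a})^n,\qquad\sigma_a=C_0N/M_a,$$
$$\tau_1=C_1(1+\sigma_1),\qquad\tau_a=\tfrac1{10}\max(1,\Lambda s_{i_a})\quad(a\ge2),$$
$$\theta_{j+1}=C_1,\qquad\theta_a=\tau_a\theta_{a+1}.$$
In group $a$, write $\hat F_{i_a}=\text{const}\cdot I+\sum_tf_tY_tY_t'$ and $\hat V_{(i_a-d)_+}=\sum_t\lambda_tY_tY_t'$. Starting from $Q_{j+1}=S$ and $Q^\circ_{j+1}=V_k$, define backwards
$$Q_a=\hat F_{i_a}Q_{a+1}\hat F_{i_a}+\sum_t\big\{\sigma_a\theta_{a+1}\lambda_t-f_t^2\,Y_t'Q_{a+1}Y_t\big\}Y_tY_t',\tag{5}$$
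$$Q_a^\circ=F_{i_a}Q^\circ_{a+1}F_{i_a}+\sigma_a\theta_{a+1}V_{(i_a-d)_+}.\tag{6}$$
Denote the matrices obtained at $a=1$ by $Q_w$ and $Q_w^\circ$. Put $y_w=3^{J-i_1+1}\eta_{i_1}^2$.

**The estimator.** Through (4) and (6), regard $A$, $V_i$ and $Q_w^\circ$ as formal series in noncommuting variables $F_0,F_1,\dots$. Let $\kappa\ge0$ be the constant term of $\sum_{\mathcal W}y_wQ^\circ_w$. Define numbers $x_w$ by
$$D=(1+\kappa)A-V_k-\sum_{w\in\mathcal W}y_wQ_w^\circ,\qquad \tfrac12DV_k^{-1}=\sum_wx_wF_w.\tag{7}$$
They depend on neither $\Sigma$ nor the returns. Set
$$\tilde\Sigma=\frac1{1+\kappa}\Big\{S+\sum_{w\in\mathcal W}x_w(\hat F_wS+S\hat F_w')+\sum_{w\in\mathcal W}y_wQ_w\Big\}.\tag{8}$$
Finally, $\hat\Sigma=P^{1/2}\tilde\Sigma P^{1/2}$ if $P$ is invertible and $0\preceq\tilde\Sigma\preceq T^3I$, and $\hat\Sigma=0$ otherwise. There are fewer than $2^{J+1}\le2T^{1/(n+4)}$ words in $\mathcal W$, so the computation takes polynomial time.

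### 3.2 Minimax rates

Fix $n\ge1$, $\beta>2$ and $K\ge2$, and let $\ell$ be the largest integer strictly below $\beta$. The norm $\|f\|_{C^\beta}$ is the maximum of the sup norms of the partial derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$.

**Assumption 1 (states)** *Every half-open cube in $[-1,1)^n$ of side $x\ge T^{-1/(n+1)}$ contains between $Tx^n/K$ and $KTx^n$ of the $Z_t$.*

**Assumption 2 (returns)** *The $Y_t$ are independent $\mathcal N(0,\Sigma(Z_t))$ with $\Sigma(z)\succ0$. For every $u\neq0$, the function $z\mapsto u'\Sigma(z)u/u'\Sigma(0)u$ has $C^\beta$ norm at most $K$.*

For a suitable $K$, Assumption 1 holds with probability tending to one when the states are stationary and geometrically strong mixing, with a density bounded above and below. This follows from the Bernstein inequality of Merlevède, Peligrad and Rio (2009). Assumption 2 is invariant under invertible linear recombination of the assets and places no restriction on the positive definite matrix $\Sigma(0)$.

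Below, $T$ exceeds a threshold that, like all implied constants, depends only on $n$, $\beta$ and $K$.

**Theorem 1** *Under Assumptions 1 and 2,*
$$\mathcal R(N,T)\asymp\begin{cases}r_*&\text{if }N\le N_*,\\[2pt] r_*(N/N_*)^{\gamma}&\text{if }N_*\le N\le T/\log^2T,\\[2pt] T^{-2/(4+n)}&\text{if }N>T.\end{cases}$$
*For $T/\log^2T<N\le T$, the second expression remains a lower bound and the third an upper bound. The same statements hold for estimators $\hat\Sigma\succeq0$ of $A$ under the risk $\sup_{\Sigma,u}\|u'\hat\Sigma u/u'Au-1\|_2$.*

The proof is in Appendices A and B.

Applying the case $N=1$ to each series $u'Y_t$ separately gives the rate $r_*$ for every $N$. Any loss beyond $r_*$ is therefore due to subadditivity alone.

Informally, the exponent arises as follows. A subadditive estimator can give a date a negative effective weight, but only of order $1/N$. Removing the bias $h^2$ with the dates within distance $H$ takes a total negative weight of $h^2/H^2$. This requires $TH^n/N\gtrsim h^2/H^2$, which is the second equation in (1).

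The next result shows that the nonlinear correction is needed.

**Proposition 2** *Under Assumptions 1 and 2, let $N_*\le N\le T$. Let $\hat\Sigma=\sum_tw_tY_tY_t'$, with real weights that do not depend on the returns. Suppose that $\hat\Sigma\succeq0$ with probability at least $1/2$ when $\Sigma\equiv I$. Then*
$$\sup_{\Sigma,u}\|u'\hat\Sigma u/u'Au-1\|_2\ \gtrsim\ r_*(N/N_*)^{(\beta-2)/(n+4)}.$$

The proof is in Appendix C. The exponent exceeds $\gamma=(\beta-2)/(n+6+4\beta/n)$.

## 4 Illustration

Let $N\asymp T^x$ with $x\neq1$. Theorem 1 then gives $\mathcal R(N,T)\asymp T^{-e(x)}$. The exponent $e(x)$ is first constant, then decreases linearly to $2(n+\beta)/(n^2+6n+4\beta)$, and is discontinuous at $x=1$.

Table 1: Minimax exponents

| $n$ | $\beta$ | no loss up to $x=$ | $e(0)$ | $e(1-)$ | $e(1+)$ |
|---|---|---|---|---|---|
| 1 | 4 | .889 | .444 | .435 | .400 |
| 2 | 4 | .800 | .400 | .375 | .333 |
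| 2 | 8 | .889 | .444 | .417 | .333 |
| 5 | 10 | .800 | .400 | .316 | .222 |

The theorem also bears on estimators that ignore the constraint. Let $\hat m$ be nonnegative, continuous and positively homogeneous in $u$, with risk $O(r_*)$. The capital required after the best split of a portfolio is
$$\hat m^\flat(u)=\inf\Big\{\sum_i\hat m(u_i):\ \sum_iu_i=u\Big\}.$$
This is a subadditive estimator. Suppose that $N/N_*\to\infty$. By the triangle inequality, for some market and portfolio the relative saving $(\hat m-\hat m^\flat)/m$ has $L^2$ norm at least of order $\mathcal R(N,T)$. The saving then exceeds the estimation error of $\hat m$ by an unbounded factor.

## 5 Concluding remarks

In the Gaussian model, the statistical cost of subadditivity is governed by two sample sizes: the number $N_*$ of dates in an optimal smoothing window, and the total number $T$. The lower bounds carry over to any model that contains this one. The upper bounds are proved only for Gaussian returns and exogenous states, so they do not cover conditioning on the assets' own lagged returns.

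We have not determined the rate for $T/\log^2T<N\le T$, the range in which the jump occurs. The bound for $N>T$ uses closely hedged portfolios, and might change under a bound on the condition number of $\Sigma(0)$. The constants in (8) are chosen for the proof and are not tuned for practical use.

## APPENDIX

The letters $C$ and $c$ denote positive constants that depend only on $n$, $\beta$ and $K$. We use two standard facts about a standard Gaussian vector.

* If $\Psi$ is $L$-Lipschitz, then $Ee^{s(\Psi-E\Psi)}\le e^{s^2L^2/2}$ for all real $s$ (Boucheron, Lugosi and Massart (2013), Theorem 5.5).
* For polynomials of degree at most four, the $L^q$ norm is at most a constant, depending only on $q$, times the $L^2$ norm (Janson (1997), Theorem 5.10).

### A. Proof of Theorem 1: lower bounds

Since $|\sqrt x-1|\le|x-1|$, the bounds for $\hat m$ imply those for $\hat\Sigma$. Divide $m$ and $\hat m$ by $c_p$. Replace $\hat m$ by $\max(\hat m,0)$, which preserves convexity and does not increase the risk. Call the maximal risk $e$. We may assume $e\le1/2$.

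**A perturbation.** Let $\chi$ be smooth and vanish outside the open unit ball, with $0\le\chi\le1=\chi(0)$. For $h\le H\le1$ satisfying the first equation in (1), put
$$g(z)=c_0H^{\beta-2}(|z|^2-h^2)\chi(z/H),\qquad \Delta=-g(0)=c_0h^2H^{\beta-2}.$$
Write $g_t=g(Z_t)$, and let $g_t^\pm$ be its positive and negative parts. Then $\|g\|_{C^\beta}\le Cc_0$, and Assumption 1 gives
$$\sum_t(g_t^-)^2\le C\Delta^2Th^n=Cc_0^2,\qquad \Gamma:=\sum_tg_t^+\le C\Delta\,TH^{n+2}/h^2.\tag{9}$$

Fix $c_0$ small and let $0\le x\le2$. Consider a market with one asset of variance proportional to $(1+xg(z))^{-1}$, and $N-1$ independent assets of constant variance. It satisfies Assumption 2, and so does any invertible linear recombination of it. Replacing $g_t$ by $g_t^+$ changes the law of the sample by a likelihood ratio whose second moment is
$$\prod_t\{1-(xg_t^-)^2\}^{-1/2}\le4.\tag{10}$$

Taking $h=H=T^{-1/(2\beta+n)}$ gives $\sum_tg_t^2\le C$. The two-point method (Tsybakov (2009), Chapter 2) then yields $e\ge cr_*$ for every $N$ and every estimator.

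From now on $Y$ is the $T\times N$ matrix of returns and $G=\operatorname{diag}(g_t^+)$.

**The case $N_*\le N\le T$.** Let $c_1$ be a small constant. If $c_1N<N_*$, the two-point bound suffices. Otherwise let $(h,H)$ solve (1) with $c_1N$ in place of $N$. Then $\Delta\asymp r_*(N/N_*)^\gamma$. By (9), $\Gamma\le Cc_1N\Delta$, and $N\Delta\to\infty$. We may therefore assume
$$(\Gamma+5)/N\le\Delta/8,\qquad\Delta\le1/4.\tag{11}$$

We make the portfolio random. Under $P^0$, the entries of $Y$ are independent standard normals, and $u\sim\mathcal N(0,I/N)$ is independent of $Y$. Under $P^+$, the density of $(u,Y)$ is proportional to
$$\exp\Big\{-\tfrac N2|u|^2-\tfrac12\sum_t|Y_t|^2-\tfrac12\sum_tg_t^+(u'Y_t)^2\Big\}.$$
Both conditional laws under $P^+$ are Gaussian. We bound $E^+\hat m(u)$ from above by conditioning on $Y$, and from below by conditioning on $u$.

*Conditioning on $Y$.* Under $P^+$, $u$ is conditionally centred with covariance $(NI+Y'GY)^{-1}\preceq I/N$. Convexity and Jensen's inequality give
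$$E^+[\hat m(u)\mid Y]\le E^0[\hat m(u)\mid Y].$$
The marginal of $Y$ has density $e^{-\Psi}/E^0e^{-\Psi}$ relative to $P^0$, where $\Psi=\frac12\log\det(I+Y'GY/N)$. With $W=G^{1/2}Y$, the gradient of $\Psi$ is $G^{1/2}W(NI+W'W)^{-1}$. Its squared Frobenius norm is at most $\Gamma/(4N)\le1/4$. By Gaussian concentration and Jensen's inequality, the density has $L^2(P^0)$ norm at most $\exp(1/4)<2$.

Under $P^0$ the market is $\Sigma\equiv I$, so $E^0(\hat m(u)-|u|)^2\le e^2$. Independence of $u$ and $Y$ and the Cauchy–Schwarz inequality now give
$$E^+\hat m(u)\le E^0|u|+2e\le1+2e.\tag{12}$$

*Conditioning on $u$.* Under $P^+$, the $Y_t$ are conditionally independent with precision matrices $I+g_t^+uu'$. If $|u|^2\le2$, the market $\Sigma(z)=(I+g(z)uu')^{-1}$ satisfies Assumption 2. In that market
$$m(u)=|u|(1-\Delta|u|^2)^{-1/2}\ge|u|+\Delta|u|^3/2.$$
By (10) and the Cauchy–Schwarz inequality, $E^+[\hat m(u)\mid u]\ge(1-2e)m(u)$. Put $\mu=E^+[|u|\,\mathbb 1\{|u|^2\le2\}]$. Since $\hat m\ge0$, Jensen's inequality gives
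$$E^+\hat m(u)\ge(1-2e)(\mu+\Delta\mu^3/2).\tag{13}$$

The marginal density of $u$ is proportional to $\exp(-N|u|^2/2)\prod_t(1+g_t^+|u|^2)^{-1/2}$. Its ratio to the $\mathcal N(0,I/(N+\Gamma))$ density increases in $|u|$. Its ratio to the $\mathcal N(0,I/N)$ density decreases in $|u|$. Hence
$$E^+|u|\ge\Big(\frac{N-1}{N+\Gamma}\Big)^{1/2}\ge1-\frac{\Gamma+1}N,$$
$$E^+[|u|\,\mathbb 1\{|u|^2>2\}]\le2E^0(|u|^2-1)^2=\frac4N.$$
By (11), $\mu\ge1-\Delta/8$. Combining (12) and (13) gives $1+2e\ge(1-2e)(1+\Delta/5)$, so $e\ge\Delta/22$.

**The case $N>T$.** Take $H=1$ and $h=T^{-1/(n+4)}$. For $v\in\mathbb R^{N-1}$, let
$$Y_t=(U_t',\,X_t-v'U_t)',\qquad u=(v',1)',$$
where $U_t\sim\mathcal N(0,I_{N-1})$ and $X_t\sim\mathcal N(0,\Omega_t)$ are independent. Then $u'Y_t=X_t$. This market satisfies Assumption 2 when $\Omega_t=1$ and when $\Omega_t=(1+g_t)^{-1}$.

Draw $v\sim\mathcal N(0,\tau^2I)$. Write $Y=[U,y]$ and $\Omega=\operatorname{diag}(\Omega_t)$. Given $U$, we have $y\sim\mathcal N(0,\tau^2UU'+\Omega)$. Given $Y$, the vector $v$ is Gaussian with mean and covariance
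$$\mu_\Omega=-U'(UU'+\tau^{-2}\Omega)^{-1}y,\qquad C_\Omega=(\tau^{-2}I+U'\Omega^{-1}U)^{-1}.$$

Let $P^0$ and $P^+$ be the laws of $(v,Y)$ for $\Omega=I$ and for $\Omega=\Omega^+=(I+G)^{-1}$. Let $\bar P$ have the $Y$-marginal of $P^0$ and the conditional law $\mathcal N(\mu_I,C_{\Omega^+})$ for $v$. Since $C_{\Omega^+}\preceq C_I$, convexity gives
$$\bar E\hat m(u)\le E^0\hat m(u)\le1+e.$$

Because $N-1\ge T$, the matrix $UU'$ is almost surely invertible. Fix $U$ and let $\tau\to\infty$. The two laws of $y$ merge in total variation. Also $\mu_{\Omega^+}-\mu_I=O_P(1/\tau)$, while $C_{\Omega^+}^{-1}$ stays bounded. By dominated convergence over $U$, the total variation distance between $\bar P$ and $P^+$ tends to zero. Thus
$$\limsup_{\tau\to\infty} E^+\min(\hat m(u),2)\le1+e.$$

In the market with $\Omega_t=(1+g_t)^{-1}$, the target is $(1-\Delta)^{-1/2}\le2$, so truncation at 2 does not increase the error. By (10), $E^+\min(\hat m(u),2)\ge(1-2e)(1+\Delta/2)$ for every $\tau$. It follows that $e\ge\Delta/8\asymp T^{-2/(n+4)}$. ∎

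### B. Proof of Theorem 1: upper bounds

It suffices to bound the relative error of $u'\hat\Sigma u$.

**Step 1: quadrature weights and the outer regimes.** Partition $[-1,1)^n$ into dyadic cells of side $b\asymp T^{-1/(n+2)}$. Partition these into dyadic subcells of side between $T^{-1/(n+1)}$ and twice that. In each subcell, assign a quarter of the dates to each of the pilot, the core and group 1. Share the rest equally, up to rounding, among the other $J$ groups.

Within a group, first give each date the volume of its subcell divided by the number of the group's dates in that subcell. These weights are of order $1/T_a$. Rescale a cell to the unit cube. The weighted moments of degree at most $2\ell$ are then within $o(1)$ of the Lebesgue moments, uniformly over cells. The Lebesgue Gram matrix of the monomials is invertible. We can therefore multiply the weights by a polynomial equal to $1+o(1)$ on the cell so that they integrate all polynomials of degree at most $\ell$ exactly. This defines $\omega_t$.

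By Taylor's formula, whenever $\rho2^{-i}\ge b$,
$$|u'(E\hat V_i-V_i)u|\le Cb^\beta\,u'Au,\qquad b^\beta=o(r_*).\tag{14}$$

By the symmetry of $B_i$, $u'V_iu/u'Au=1+O(4^{-i})$. Use all dates as one group, with $\rho=1$ and $2^{-i}\asymp T^{-1/(n+4)}$. Then $\hat V_i\succeq0$ has relative bias and standard deviation $O(T^{-2/(n+4)})$ for every $N$.

If $N<N_*$, append simulated independent standard normal assets until there are $\lceil N_*\rceil$. Apply the estimator of Section 3.1 and keep the leading $N\times N$ block. It thus remains to treat $N_*\le N\le T/\log^2T$.

We choose $C_0$, $C_1$, $\rho$ and $J_0$ in this order. Constants $C',c'$ may depend on $\rho$ but not on $J_0$.

**Step 2: the pilot.** In the original coordinates, $\|A^{-1/2}(EP)A^{-1/2}-I\|\le C\rho$. Apply Bernstein's inequality for weighted chi-square sums on a $1/4$-net of the sphere with at most $9^N$ points. This gives
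$$\Pr\{\|A^{-1/2}(P-EP)A^{-1/2}\|>\rho\}\le2\cdot9^Ne^{-c'T}\le e^{-c'T/2}.$$
We always have $0\le u'\hat\Sigma u\le T^3u'Pu$. By the Cauchy–Schwarz inequality, this event contributes $o(1/T)$ to the mean square relative error.

Condition on a pilot outside this event and use the transformed coordinates. Then $\|A-I\|\le C\rho\le1/2$, $\|\Sigma(z)\|\le C$ and $\|V_i-I\|\le C\rho$. Taylor's formula and the symmetry of $B_i$ give
$$V_i=\sum_{j<d}A_j4^{-ij}+O(\rho^\beta2^{-\beta i})$$
in operator norm, for some matrices $A_j$. For $i\ge d$ the filter $\Pi$ annihilates this sum and the constant $I$. Hence, for all $i\geq 0$,
$$\|F_i\|\le\varepsilon2^{-\beta i},\qquad\varepsilon=C\rho\le1.\tag{15}$$

**Step 3: moments.** Let $q=2(n+4)$. For a random matrix $X$, put
$$[X]=\sup_{|u|=|\tilde u|=1}\|u'X\tilde u\|_q.$$
Let $\bar r=N^{-1/2}+(T\rho^n2^{-nk})^{-1/2}+b^\beta/\varepsilon$. By (2) and (14), $\bar r\le C'r$.

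Fix $w\in\mathcal W$ of length $j$. Put $W_a=\hat F_{i_a}\cdots\hat F_{i_j}S$ and $W_a^\circ=F_{i_a}\cdots F_{i_j}V_k$. We claim that
$$\|Q_a^\circ\|\le\theta_a,\quad[Q_a-Q_a^\circ]\le\bar r\theta_a,\quad\|W_a^\circ\|\le\theta_a^{1/2},\quad[W_a-W_a^\circ]\le\bar r\theta_a^{1/2}.\tag{16}$$
For $a=j+1$ this holds when $C_1$ is large, because $\|V_k\|\le C$ and $[S-V_k]\le C\bar r$.

Assume (16) for $a+1$, and abbreviate
$$F=F_{i_a},\quad\bar F=E\hat F,\quad M=M_a,\quad\theta=\theta_{a+1},\quad\nu^2=\varepsilon^2+N/M,\quad\xi_t=Y_tY_t'-\Sigma(Z_t).$$
The weights satisfy
$$|f_t|\le C\lambda_t,\qquad0\le\lambda_t\le C/M,\qquad\textstyle\sum_t\lambda_t=1.\tag{17}$$
Also $E(x'\xi_t\tilde x)^2\le C|x|^2|\tilde x|^2$ for fixed vectors $x,\tilde x$. Therefore, for a unit vector $u$,
$$[\hat F-\bar F]\le CM^{-1/2}\le C\nu\bar r,\qquad\|\bar F-F\|\le C\varepsilon\bar r,\qquad\big\||\hat Fu|\big\|_{2q}\le C\nu.\tag{18}$$
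The last bound follows by summing over the $N$ coordinates of $(\hat F-\bar F)u$.

Group $a$ is independent of $W_{a+1}$ and $Q_{a+1}$. The identity
$$W_a-W_a^\circ=\hat F(W_{a+1}-W^\circ_{a+1})+(\hat F-F)W^\circ_{a+1}$$
thus gives $[W_a-W_a^\circ]\le C\nu\bar r\theta^{1/2}$.

Next, define the linear map $\mathcal T(X)=\hat FX\hat F-\sum_tf_t^2(Y_t'XY_t)Y_tY_t'$. With $X=Q^\circ_{a+1}$ and $V=V_{(i_a-d)_+}$,
$$Q_a-Q_a^\circ=\mathcal T(Q_{a+1}-X)+\{\mathcal T(X)-FXF\}+\sigma_a\theta(\hat V-V).$$

For the first term, condition on group $a$ and use Minkowski's inequality. For unit vectors $u,\tilde u$, the resulting bound is
$$\bar r\theta\,\Big\||\hat Fu||\hat F\tilde u|+\sum_tf_t^2|Y_t|^2|u'Y_t||\tilde u'Y_t|\Big\|_q\le C\nu^2\bar r\theta.$$

For the second term, expand
$$\begin{aligned}\mathcal T(X)={}&\bar FX\bar F+\bar FX(\hat F-\bar F)+(\hat F-\bar F)X\bar F+\sum_{t\ne s}f_tf_s\xi_tX\xi_s\\&-\sum_tf_t^2\{\xi_tX\Sigma(Z_t)+\Sigma(Z_t)X\xi_t+\Sigma(Z_t)X\Sigma(Z_t)\}.\end{aligned}$$
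In the double sum, terms belonging to different unordered pairs are orthogonal, and $E(u'\xi_tX\xi_s\tilde u)^2\le CN\theta^2$. Its norm $[\cdot]$ is therefore at most $C\theta N^{1/2}/M$. The last sum has norm at most $C\theta/M$. Together with (18), this gives $[\mathcal T(X)-FXF]\le C\nu^2\bar r\theta$.

Since $i_a\le k$, the third term has norm at most $C\sigma_a(T/T_a)^{1/2}\bar r\theta$. Finally, $\|Q_a^\circ\|\le(\varepsilon^2+C\sigma_a)\theta$ and $\|W_a^\circ\|\le\varepsilon\theta^{1/2}$.

Taking $C_0\ge1$, the induction closes provided that
$$\tau_a\ge C\{\varepsilon^2+\sigma_a(T/T_a)^{1/2}\}.$$
For $a=1$ this holds when $C_1$ is large. For $a\ge2$ we have $\sigma_a(T/T_a)^{1/2}=C'J^{3/2}s_{i_a}=o(\Lambda s_{i_a})$, so it holds when $\rho$ is small. We also take $\rho$ small enough that $2^\beta\varepsilon\le1/2$. This proves (16).

**Step 4: coefficients.** Put $\delta=\eta_J\max(1,s_J)$. By (1), $\delta\le4^{-J_0}$. For a word in $\mathcal W$ with first letter $i$, write $l=J-i$. Its remaining letters have total cost at most $l$, and
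$$\eta_i=4^{-l}\eta_J,\qquad 2^{nl}s_i=s_J,\qquad s_l=2^{-ni}s_J.$$
Counting compositions of integers, with the empty word included, gives
$$\sum_{\operatorname{cost}(w)\le l}x^{|w|}=(1+x)^l.\tag{19}$$
Since $\Lambda s_0\le1$, we have $\tau_a\le2^{ni_a}/10$ for $a\ge2$, and
$$\theta_2\le C_110^{1-|w|}\max(1,\Lambda s_l)\le C_110^{1-|w|}2^{nl}.\tag{20}$$

Unrolling (6) gives
$$\sum_{w\in\mathcal W}y_wQ_w^\circ=\sum_{i\le J}\kappa_iV_{(i-d)_+}+\sum_{v\in\mathcal W}F_v\,\Xi_v\,F_v'.$$
Here $\kappa_i=\sum_{w:\,i_1=i}y_w\sigma_1\theta_2$ and $\kappa=\sum_i\kappa_i$. Each $\Xi_v$ is a nonnegative combination of the $V_j$ with total weight
$$\mu_v=y_v+\sum_{w\in\mathcal W\text{ properly extending }v}y_w\,\sigma_{|v|+1}\theta_{|v|+2}.$$

By (19) and (20), and because $3.3/4<5/6$,
$$\kappa_i\le C'\,3.3^l\eta_i^2s_J\le C'\delta\,\eta_i(5/6)^l.\tag{21}$$
In the sum defining $\mu_v$, we have $y_w=y_v$ and $\sigma_{|v|+1}\theta_{|v|+2}\le C'Js_l10^{|v|-|w|}$. So, for $v$ with first letter $i$,
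$$\mu_v\le C'\,3.3^l\eta_i^2(1+Js_l)\le C'\delta\eta_i\{1+J(5/6)^l2^{-ni}\}\le C'\delta\eta_i.\tag{22}$$
The last step uses $(5/6)^l2^{-ni}\le(5/6)^J$. In the same way, since $J\asymp\log T$,
$$\sum_{w\in\mathcal W}y_w\theta_1\le C'\sum_{i\le J}3.3^l\eta_i^2(1+s_J+\Lambda s_l)\le C'\sum_{i\le J}(5/6)^l(1+\Lambda2^{-ni})\le C'.\tag{23}$$

Now write
$$D=(A-V_k)+\sum_{i\le J}\kappa_i(A-V_{(i-d)_+})-\sum_{v\in\mathcal W}F_v\Xi_vF_v'.$$
By (3), (4) and (21), the coefficient of the single letter $F_j$ has absolute value at most
$$\eta_j/4+\sum_i\kappa_i4^{j-i+d}\le(1/4+C'\delta)\eta_j.$$
Every longer word that occurs in $D$ consists of some $v$, at most one middle letter, and $v$ reversed. The word determines $v$, so its coefficient is at most $\mu_v$ in absolute value.

By (22), we can fix $J_0$ so large that the coefficient of every $F_w$ in $D$ is at most $\eta_{i_1}$ in absolute value. In the Neumann series for $V_k^{-1}$, the coefficient of $F_w$ is at most $4^{-|w|}$ in absolute value. Hence (7) and (19) give
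$$|x_w|\le\eta_{i_1}\ \text{ for all }w,\qquad\sum_{w\in\mathcal W}x_w^2/y_w\le\sum_{l\ge0}2^l3^{-l-1}=1.\tag{24}$$
By (15), and since $\beta>2$, all these series converge absolutely when the actual matrices are substituted.

**Step 5: positivity.** Let $t$ belong to group $a$. By (16), independence and Markov's inequality, $Y_t'Q_{a+1}Y_t\le2\theta_{a+1}|Y_t|^2$ except with probability at most $\bar r^q=O(T^{-4})$. Also $|Y_t|^2\le CN$ except with probability at most $e^{-cN}$. These bounds hold for all dates and all words in $\mathcal W$ outside an event of probability $O(1/T)$.

When they hold, (17) gives
$$f_t^2\,Y_t'Q_{a+1}Y_t\le C(N/M_a)\theta_{a+1}\lambda_t,$$
where $C$ does not depend on $C_0$, $C_1$ or $\rho$. Taking $C_0\ge C$ makes every expression in braces in (5) nonnegative. By induction, $Q_w\succeq\hat F_wS\hat F_w'$. Completing squares and using (24),
$$(1+\kappa)\tilde\Sigma\succeq\Big(1-\sum_{\mathcal W}\frac{x_w^2}{y_w}\Big)S+\sum_{\mathcal W}y_w\Big(\hat F_w+\frac{x_w}{y_w}I\Big)S\Big(\hat F_w+\frac{x_w}{y_w}I\Big)'\succeq0.$$

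**Step 6: the error.** Let $\Sigma^\circ$ be (8) with $V_k$, $F_w$ and $Q_w^\circ$ in place of $S$, $\hat F_w$ and $Q_w$. By (16), (23), (24) and the Cauchy–Schwarz inequality,
$$[\tilde\Sigma-\Sigma^\circ]\le\bar r\Big(C+2\sum_{\mathcal W}|x_w|\theta_1^{1/2}+\sum_{\mathcal W}y_w\theta_1\Big)\le C'r.$$

The matrix $D$ is symmetric. By (7), $\Sigma^\circ$ would therefore equal $A$ if the sum involving $x_w$ ran over all words. Hence
$$\|\Sigma^\circ-A\|\le C\sum_{w\notin\mathcal W}\eta_{i_1}\prod_a\varepsilon2^{-\beta i_a}.$$
If $w\notin\mathcal W$ starts with $i$, its remaining letters cost at least $(J-i)_+$. Their total contribution is at most
$$2^{-(\beta-1)(J-i)_+}\sum_{j\ge0}\Big(\varepsilon\sum_{l\ge0}2^{(\beta-1)(l+1)-\beta l}\Big)^j\le2\cdot2^{-(\beta-1)(J-i)_+}.$$
It follows that
$$\|\Sigma^\circ-A\|\le C4^{-k}\sum_{i\ge0}2^{-(\beta-2)i-(\beta-1)(J-i)_+}\le C4^{-k}2^{-(\beta-2)J}=O(r).$$

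Thus $[\tilde\Sigma-A]=O(r)$. In particular $\Pr(\operatorname{tr}\tilde\Sigma>T^3)=O(1/T)$. With Step 5, the estimator is reset to zero with probability $O(1/T)$, and its relative error is then 1. Returning to the original coordinates and including the event of Step 2,
$$\|u'\hat\Sigma u/u'Au-1\|_2=O(r+T^{-1/2})=O(r).\qquad∎$$

### C. Proof of Proposition 2

Let $e$ be the maximal risk. By the two-point bound in Appendix A, we may assume that $N/N_*$ exceeds a large constant. The markets $\Sigma\equiv I$ and $\Sigma=(1+f)I$, for any $f$ of sufficiently small $C^\beta$ norm, give
$$\sum_tw_t^2\le e^2,\qquad\Big|\sum_tw_tf(Z_t)-f(0)\Big|\le Ce.\tag{25}$$

Take $H=c(N/T)^{1/n}\le1/2$, with $c$ so small that at most $N/2$ states satisfy $|Z_t|<2H$. Let $\chi_1$ be smooth and nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Apply (25) to $f(z)=c_0H^\beta\chi_1(|z|/H)$. The sum $\sum_tw_t\chi_1(|Z_t|/H)$ is an average of $\sum_{|Z_t|\ge x}w_t$ over $x\in[H,2H]$. For some such $x$, therefore,
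$$\sum_{|Z_t|\ge x}w_t\le CeH^{-\beta}.$$

Let $\mathcal I=\{t:|Z_t|<x\}$, and fix $t\in\mathcal I$ with $w_t<0$. Under $\Sigma\equiv I$, let $u$ be the normalized projection of $Y_t$ on the orthogonal complement of the other $Y_s$, $s\in\mathcal I$. Then $(u'Y_t)^2$ is chi-square with at least $N/2$ degrees of freedom, and $u$ is independent of the returns outside $\mathcal I$. By Chebyshev's inequality, with probability greater than $1/2$,
$$(u'Y_t)^2\ge N/4\quad\text{and}\quad\sum_{s\notin\mathcal I}w_s(u'Y_s)^2\le CeH^{-\beta}.$$
This event meets the event $\hat\Sigma\succeq0$. Hence $w_t\ge-CeH^{-\beta}/N$ for all $t\in\mathcal I$.

Let $h$ solve the first equation in (1) for this $H$. Then $h\le H$, because $N/N_*$ is large. Take $g$ as in Appendix A. We have $g_t=0$ outside $\mathcal I$, and $\Gamma\le CNH^\beta$. By (9) and (25),
$$-\Delta+Ce\ \ge\ \sum_tw_tg_t\ \ge\ -CeH^{-\beta}\Gamma/N-e\Big\{\sum_t(g_t^-)^2\Big\}^{1/2}\ \ge\ -Ce.$$
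Thus $e\gtrsim h^2H^{\beta-2}\asymp r_*(N/N_*)^{(\beta-2)/(n+4)}$. ∎
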